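# Online energy efficient packet scheduling over networks with a fixed transmission order: the optimal competitive ratio is $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known set of packets has to cross a network of Gaussian links before given deadlines, using the least total energy. Packet sizes, channel gains, routes and the order of transmissions are fixed in advance. The arrival times are arbitrary, and are revealed causally to a central scheduler. An online algorithm is shown to have competitive ratio at most $e$ on every such network. The constant is optimal for this class, even for randomized algorithms on aggregation trees with unequal sizes and gains. A dichotomy is proved for more general convex systems and algorithms that fix each transmission time on arrival: for worst case sizes and gains, the best ratio is either at most $e$ or infinite, and a simple condition decides which. Networks whose nodes start with known amounts of harvested energy are also considered. Given $\gamma$ times these amounts, an online algorithm draws at most $e$ times the optimal grid energy plus $e^{1-\gamma/e}$ times the total harvest. In the worst case, the additive term cannot decay faster than exponentially in $\gamma$.

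## I. Introduction

The energy needed to send a packet over a Gaussian channel grows exponentially with the rate. A scheduler facing deadlines should therefore transmit as slowly as it can. How slowly it can transmit depends on when the remaining packets will arrive, and a small misjudgment can be very expensive.

With known arrival times the problem is well understood. It has been studied for one link [1], for several users sharing a channel [2], for data gathering trees [3] and for multihop links [4]. Its counterpart for processors running a task graph in a prescribed order is treated in [5].

With no knowledge of future packets, good guarantees are impossible. In the speed scaling model of [6], where speed $s$ needs power $s^\alpha$, every deterministic algorithm has competitive ratio at least $e^{\alpha-1}/\alpha$ [7]. For the Gaussian channel the ratio is unbounded [8]. Other work assumes predictions of the workload over time [9], or a stochastic network model in which flow time is part of the objective [10].

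Deshmukh and Vaze [8] proposed an intermediate model, in which the scheduler knows *what* will arrive but not *when*. For $P$ identical packets on one link with a common deadline, they proved that their algorithm $\mathsf{ON}$ is $(1+\log P)$-competitive. They asked whether its ratio is in fact constant, or whether every algorithm must lose a logarithmic factor.

In this paper, we determine what ignorance of arrival times costs in a whole network. We allow any number of hops, merging and splitting flows, individual deadlines, and unequal sizes and gains. Routes and the order of transmissions are prescribed, for the online and the offline scheduler alike. We give an $e$-competitive algorithm, $\mathsf{RENT}$ (Theorem 1). We also show that on aggregation trees of depth $L$, no randomized algorithm can guarantee a ratio below $L/(L!)^{1/L}$, which tends to $e$ (Theorem 2). In the setting of [8], $\mathsf{RENT}$ coincides with $\mathsf{ON}$, so $\mathsf{ON}$ has a constant ratio.

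At each arrival, $\mathsf{RENT}$ plans as if all missing packets had just arrived. In doing so it charges each transmission a rent per unit of time, equal to its marginal energy in the previous plan. This step is a Bregman projection [11], a tool used for online covering and $k$-server problems in [12]. General results on online covering with convex objectives [13]–[15] give ratios that depend on the size of the problem and on the growth of the objective. Here both dependences vanish, because the Shannon energy is log-convex in the transmission time.

We also identify the property of networks that makes this possible: news that a packet is late constrains only transmissions that have not yet arrived. We call a system with this property *forward*. A single channel shared in any order, with preemption, is another example. Among convex systems (Definition 2), and for algorithms that fix each transmission time on arrival as $\mathsf{ON}$ does, the property is also necessary. Without it, no bound holds for all sizes and gains (Theorem 3).

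Next, we let each node start with a known amount of harvested energy, and minimize the energy drawn from the grid. If the online nodes hold $\gamma$ times as much as the offline nodes, a weighted version of $\mathsf{RENT}$ keeps the factor $e$, up to an additive fraction $e^{1-\gamma/e}$ of the total harvest (Theorem 4). This decay is optimal up to the constant in the exponent (Theorem 5).

## II. Model

There are $P$ *transmissions*, each being one packet sent over one link. Transmission $j$ carries $B_j>0$ nats and uses power $N_j(e^R-1)$ at rate $R$, where $N_j>0$. By convexity, the least energy that completes it in time $t$ is

$$f_j(t)=N_j\,t\,(e^{B_j/t}-1),\qquad f_j(0)=\infty. \tag{1}$$

Bandwidths, channel gains and the conversion from bits are absorbed in $B_j$ and $N_j$. Transmission $j$ has an arrival time $r_j\ge0$ and a deadline $D_j$. Everything except $r=(r_j)$ is known at time $0$. The scheduler observes every arrival when it happens.

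**Definition 1.** A *network* is a directed acyclic graph on the transmissions. An arc $(i,j)$ means that $j$ cannot start before $i$ finishes. An *aggregation tree* is a network in which one transmission, the root, has no successor and every other has exactly one.

Arcs express store-and-forward routing, aggregation, the service order on a link, and the order of any two interfering transmissions. For identical packets with a common deadline on a line of non-interfering links, prescribing the order is no restriction. Indeed, in any non-preemptive schedule the $k$th transmission on a link follows the $k$th transmission on the previous link.

We replace $r_j$ by the latest arrival time among $j$ and the transmissions that must precede it. This can be done online and does not change the feasible schedules. We assume that $r_j<D_j$ after the replacement. A vector $t\ge0$ of transmission times is then feasible exactly when

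$$\sum_{l\in\pi}t_l\le D_j-r_i\quad\text{for all $i,j$ and every path $\pi$ from $i$ to $j$}. \tag{2}$$

Such a vector is realized by starting every transmission as early as possible.

Our upper bounds use only a few properties of (2). Let $r\wedge\tau$ be the vector with entries $\min(r_j,\tau)$. It describes the case in which everything missing at time $\tau$ arrives at once. Let $t_S$ be the vector $t$ with its entries outside $S$ set to zero.

**Definition 2.** A *convex system* assigns to each admissible arrival vector $r$ a set $K(r)\subset[0,\infty)^P$ of feasible transmission times, such that for all $\tau\ge0$:

- (C1) $K(r)$ is compact, convex, closed under decreasing entries, and contains a strictly positive vector.
- (C2) $r\wedge\tau$ is admissible, and $K(r)\subseteq K(r\wedge\tau)$.
- (C3) For each $\lambda\in(0,1)$ there is $\tau'>\tau$ with $\lambda K(r\wedge\tau)\subseteq K(r\wedge\tau')$.

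**Definition 3.** A convex system is *forward* if, for all $r$ and $\tau$, with $S=\{j:r_j>\tau\}$,

$$t\in K(r\wedge\tau)\ \text{ and }\ t_S\in K(r)\quad\Longrightarrow\quad t\in K(r). \tag{3}$$

**Lemma 1.** Every network is a forward convex system. So is a single channel shared by transmissions with $r_j<D_j$, served one at a time, in any order, with preemption.

*Proof.* On the shared channel, $t$ is feasible exactly when $\sum_{j\in A}t_j\le\max_AD_j-\min_Ar_j$ for every nonempty set $A$. It is then realized online by serving the earliest deadline first [16].

In both cases, therefore, $K(r)$ is defined by finitely many constraints $\sum_{j\in A}t_j\le D(A)-\min_Ar_j$. The right sides are positive, continuous and nonincreasing in $r$, which gives (C1)–(C3). If $\min_Ar_j\le\tau$, the constraint is the same for $r$ and $r\wedge\tau$. Otherwise $A\subseteq S$, and the constraint is the same for $t$ and $t_S$. This gives (3). ∎

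**Definition 4.** An *online algorithm* produces a feasible schedule, basing its actions at time $\tau$ only on the arrivals in $[0,\tau]$. It may change its rates at any time. It is *immediate* if it fixes $t_j$ at time $r_j$ and sends $j$ at a constant rate. Its competitive ratio is

$$\mu_{\mathsf{ALG}}=\sup_r\frac{\mathbb E[E_{\mathsf{ALG}}(r)]}{E_{\mathsf{OPT}}(r)},$$

where $E_{\mathsf{ALG}}$ is its total energy, $E_{\mathsf{OPT}}$ is the offline minimum, and the expectation is over its random choices.

**Remark 1.** If the scheduler may also choose the links, no bound is possible in general. Take two parallel channels, $N_j=1$ and deadline $1$. A packet may move between the channels but uses one at a time. A packet of size $4M$ arrives at time $0$. Two packets of size $M$ arrive together, at time $1/2$ or at time $2/3$. Offline, the rates $4M$ and $4.5M$ suffice in the two cases.

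An online algorithm that sends at least $2.05M$ nats before time $1/2$ has average rate at least $4.1M$ in that period, which is too high in the first case. Otherwise, in the second case, it must send $3.95M$ nats in $5/6$ units of channel time, at average rate at least $4.74M$. By convexity its ratio is $e^{\Omega(M)}$.

## III. No Energy Harvesting

### A. Optimal Offline Algorithm

The offline algorithm solves the convex program

$$E_{\mathsf{OPT}}(r)=\min_{d\in K(r)}\sum_jf_j(d_j). \tag{4}$$

We need no description of its solution. We compare with it one transmission at a time, using the following lemma. Write $x^+=\max(x,0)$.

**Lemma 2.** Let $f$ be of the form (1), let $d>0$, and put $\Psi(t)=2f(t)+f'(t)(d-t)$.

(i) $\Psi(t)\le e f(d)$ for all $t>0$.

(ii) If $t^1\ge\dots\ge t^n>0$, $\Psi^k=\Psi(t^k)$ and $\Psi^0=0$, then $\sum_{k=1}^n(\Psi^k-\Psi^{k-1})^+\le e f(d)$.

*Proof.* We have $f(t)=N\sum_{k\ge1}B^kt^{1-k}/k!$. Hence $f>0$, $f'<0$ and $f''>0$. Both $f$ and $-f'$ are sums of log-convex functions, and so are log-convex.

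(i) Put $u=f'(t)(d-t)/f(t)$. Log-convexity gives $f(d)\ge f(t)e^u$. Therefore

$$ef(d)\ge f(t)e^{1+u}\ge f(t)(2+u)=\Psi(t).$$

(ii) The function $\kappa=f''/(-f')$ is positive and nonincreasing, and

$$\Psi'(t)=-f'(t)\,[(d-t)\kappa(t)-1].$$

The bracket decreases on $(0,d]$ and is negative on $[d,\infty)$. So for some $\bar t\in[0,d)$, the function $\Psi$ increases to the left of $\bar t$ and decreases to its right. It is positive on $[d,\infty)$, and hence on $(\bar t,\infty)$. The sequence $\Psi^0,\Psi^1,\dots$ is therefore first nondecreasing and then nonincreasing. Its positive increments add up to $\max_k\Psi^k$, which is at most $ef(d)$ by (i). ∎

### B. Online Algorithm $\mathsf{RENT}$

Let $\tau_1<\dots<\tau_n$ be the distinct arrival times, and let $U_k=\{j:r_j\ge\tau_k\}$. Both $U_k$ and $r\wedge\tau_k$ are known at time $\tau_k$. The algorithm keeps a planned time $t_j^k$ and a rent $z_j^k$ for each transmission. We state it with positive weights $w_j^k$, for use in Section IV. In $\mathsf{RENT}$ itself, all weights equal $1$.

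> **Algorithm 1: $\mathsf{RENT}$**
>
> Initialize $z^0=0$. At each arrival time $\tau_k$:
>
> 1. Choose $(t_j^k)_{j\in U_k}$ to minimize $\sum_{j\in U_k}w_j^k\big(f_j(t_j)+z_j^{k-1}t_j\big)$ subject to $t_{U_k}\in K(r\wedge\tau_k)$.
> 2. For $j\notin U_k$, keep $t_j^k=t_j^{k-1}$.
> 3. Set $z_j^k=-f_j'(t_j^k)$ for all $j$.

By (C1) and strict convexity, the minimizer exists, is unique and is strictly positive. A transmission that arrives at $\tau_k$ belongs to no later set $U_{k'}$. Its time is thus final on arrival, and the algorithm is immediate. Each step solves one convex program no larger than (4).

### C. Competitive Ratio Analysis of $\mathsf{RENT}$

Fix a strictly positive $d\in K(r)$. Put $g_j^0=0$ and, for $k\ge1$,

$$g_j^k=f_j(t_j^k)+z_j^k(t_j^k-d_j).$$

This is the tangent to $f_j$ at the planned time, evaluated at $d_j$. Part (iii) below is a form of Bregman's projection inequality [11].

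**Lemma 3.** In a forward convex system, for any positive weights:

(i) $t^k\le t^{k-1}$ for $k\ge2$.

(ii) $t^k\in K(r\wedge\tau_k)$ for all $k$. In particular, $t^n\in K(r)$.

(iii) $\sum_jw_j^k(g_j^k-g_j^{k-1})\ge0$ for all $k$.

*Proof.* The optimality condition for step 1 is

$$\sum_{j\in U_k}w_j^k(z_j^k-z_j^{k-1})(t_j^k-y_j)\ge0\quad\text{whenever }y_{U_k}\in K(r\wedge\tau_k). \tag{5}$$

(i) For $j\in U_k$, let $y$ be $t^k$ with entry $j$ set to zero. Then (5) gives $z_j^k\ge z_j^{k-1}$. Since $-f_j'$ is strictly decreasing, $t_j^k\le t_j^{k-1}$.

(ii) The case $k=1$ holds because $U_1$ contains every transmission. For $k\ge2$, induction and (i) give $t^k\in K(r\wedge\tau_{k-1})$. Step 1 gives $t^k_{U_k}\in K(r\wedge\tau_k)$. Now apply (3) to the arrival vector $r\wedge\tau_k$ and the time $\tau_{k-1}$, for which $S=U_k$.

(iii) For $k\ge2$,

$$g_j^k-g_j^{k-1}=(z_j^k-z_j^{k-1})(t_j^k-d_j)+\big[f_j(t_j^k)-f_j(t_j^{k-1})-f_j'(t_j^{k-1})(t_j^k-t_j^{k-1})\big].$$

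The bracket is nonnegative by convexity. For $k=1$, the identity holds with $f_j(t_j^1)$ in place of the bracket. Terms with $j\notin U_k$ vanish. The claim follows from (5) with $y=d$, which is allowed by (C1) and (C2). ∎

**Theorem 1.** In every forward convex system, and in particular in every network, $\mu_{\mathsf{RENT}}\le e$.

*Proof.* The schedule is feasible by Lemma 3(ii). Let $d$ solve (4). Summing Lemma 3(iii) over $k$ gives $\sum_jg_j^n\ge0$. By Lemma 2(i),

$$E_{\mathsf{RENT}}=\sum_jf_j(t_j^n)\le\sum_j\big(f_j(t_j^n)+g_j^n\big)\le e\sum_jf_j(d_j).\qquad∎$$

**Remark 2.** For identical packets on one link with common deadline $T$, the constraint in step 1 is $\sum_{j\in U_k}t_j\le T-\tau_k$. By symmetry, every packet in $U_k$ receives the smaller of its previous time and $(T-\tau_k)/|U_k|$. This is the algorithm $\mathsf{ON}$ of [8], so $\mu_{\mathsf{ON}}\le e$. This special case is closely related to Carleman's inequality [17].

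**Remark 3.** Lemma 3 also holds for the processor energy $f_j(t)=N_jt^{1-\alpha}$, $\alpha>1$. Put $\beta=\alpha/(\alpha-1)$. Taking the tangent to $f_j$ at $\beta t_j^n$ gives $\beta^{\alpha-1}f_j(d_j)\ge f_j(t_j^n)+g_j^n/\beta$. Hence $\mathsf{RENT}$ is $\beta^{\alpha-1}$-competitive. For the task graphs of [5], with cubic power, unbounded speeds and unknown release times, this ratio is $9/4$.

### D. Lower Bound on the Competitive Ratio

We first define a finite game and show that networks can simulate it. We then construct a hard instance of the game.

The game is played on a union of aggregation trees. Its vertices $1,\dots,P$ are numbered so that each comes before its successor, and they have weights $c_j>0$. An *outcome* $\omega$ is a set of *active* leaves, and a collection of possible outcomes is given. The path from an active leaf to its root is called active, and so are its vertices.

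- A *solution* for $\omega$ assigns a real number $x_j$ to each active vertex, with $\sum_{j\in\pi}x_j\ge0$ on every active path $\pi$. Its cost is $\sum_jc_je^{x_j}$, summed over active vertices.
- A *strategy* chooses a solution for each outcome, so that $x_j$ depends only on which of the leaves numbered at most $j$ are active.

One should think of $x_j$ as the time saved by transmission $j$, and of an active leaf as a late packet.

**Lemma 4.** For every game there are networks indexed by a parameter $\Lambda$, with the same graph and a common deadline, and arrival vectors $r(\omega)$, such that the following hold as $\Lambda\to\infty$.

(a) For every solution $x$ for $\omega$, there are feasible schedules for $r(\omega)$ in which the energy of $j$ tends to $c_je^{x_j}$ if $j$ is active, and to $0$ otherwise.

(b) Take deterministic online algorithms, along any sequence $\Lambda\to\infty$, whose energies on all the $r(\omega)$ stay bounded. Then there are a subsequence and a strategy $x$ such that, for every $\omega$, each active $j$ uses energy at least $c_je^{x_j(\omega)}-o(1)$.

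*Proof.* Let the deadline be $T=\Lambda^P+\sqrt\Lambda$. Define nominal start times $\sigma_j=T-\Lambda^{P+1-j}$ for $j\le P$, and put $\sigma_{P+1}=T$. Let $j'$ be the successor of $j$, with $j'=P+1$ for a root. Set

$$\ell_j=\sigma_{j'}-\sigma_j,\qquad B_j=\ell_j^2,\qquad N_j=c_je^{-\ell_j}/\ell_j.$$

Then $\ell_j\ge\Lambda$ for $\Lambda\ge2$, and $(\sigma_{j+1}-\sigma_j)/\ell_j\to1$. Leaf $j$ arrives at $\sigma_j$ if it is active, and at $\sigma_j-\sqrt\Lambda$ otherwise. The other transmissions wait only for their predecessors.

(a) Put $x_j=-\Lambda^{1/4}$ for inactive $j$, and use the times $\ell_j-x_j$. The path from a leaf meets the deadline if its sum of $x_j$ is at least $0$ for an active leaf, or at least $-\sqrt\Lambda$ for an inactive one. Both conditions hold for large $\Lambda$. The limits follow from

$$f_j(\ell_j-x)=c_j\Big(1-\frac x{\ell_j}\Big)\Big(e^{x\ell_j/(\ell_j-x)}-e^{-\ell_j}\Big).$$

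(b) Fix $\omega$. Suppose that $j$ starts at $s_j$ and finishes at $s_j'$, and write its rate at time $\tau$ as $\ell_j+\zeta_j(\tau)$. Since it sends $\ell_j^2$ nats, the time $y_j$ that it saves and its energy $E_j$ satisfy

$$y_j:=\ell_j-(s_j'-s_j)=\frac1{\ell_j}\int_{s_j}^{s_j'}\zeta_j,\qquad E_j=\frac{c_j}{\ell_j}\int_{s_j}^{s_j'}e^{\zeta_j}-o(1). \tag{6}$$

The energies are bounded and $\zeta\le e^\zeta$, so every $y_j$ is bounded above.

Let $j$ lie on an active path $\pi$. Feasibility gives $\sum_{i\in\pi}y_i\ge0$, so the $y_i$ on $\pi$ are also bounded below. It further gives

$$s_j\ge\sigma_j-\sum_{i\in\pi,\,i<j}y_i,\qquad s_j'\le\sigma_{j'}+\sum_{i\in\pi,\,i>j}y_i.$$

As $s_j'-s_j=\ell_j+O(1)$, we get $s_j=\sigma_j+O(1)$ and $s_j'=\sigma_{j'}+O(1)$. For large $\Lambda$, the interval $[s_j,s_j']$ therefore contains

$$J_j=[\sigma_j+\sqrt\Lambda,\ \sigma_{j+1}-\sqrt\Lambda).$$

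Moreover $|J_j|/\ell_j\to1$, and the rest of $[s_j,s_j']$ has length $o(\ell_j)$.

Let $x_j$ be the mean of $\zeta_j$ over $J_j$. No leaf numbered above $j$ arrives before $J_j$ ends. Hence $x_j$ depends only on the leaves numbered at most $j$. By Jensen's inequality,

$$E_j\ge(1-o(1))\,c_je^{x_j}-o(1), \tag{7}$$

so $x_j$ is bounded above.

For every $\varepsilon\in(0,1)$ we have $\zeta\le\varepsilon e^\zeta+\ln(1/\varepsilon)$. So the part of $[s_j,s_j']$ outside $J_j$ contributes at most $O(\varepsilon)+o(1)$ to $y_j$ in (6). Since $\varepsilon$ is arbitrary,

$$y_j\le\frac{|J_j|}{\ell_j}\,x_j+o(1).$$

Thus $x_j$ is bounded below as well. Pass to a subsequence along which the finitely many numbers $x_j(\omega)$ and $y_j(\omega)$, for active $j$, converge. In the limit $x_j\ge y_j$, so the limits $x_j$ form a strategy. Inequality (7) completes the proof. ∎

The hard instance is recursive: subtrees become active one after another until a random stopping point. This pattern is in the spirit of Meyerson's lower bound for the parking permit problem [18].

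**Lemma 5.** Let $L\ge1$ and $\rho<L/(L!)^{1/L}$. There are a game on one tree with $L$ vertices on every leaf-to-root path, and a distribution on outcomes, for which every strategy has expected cost greater than $\rho$ times the expected cost of an optimal solution.

*Proof.* A *rule* is defined like a strategy, but need not satisfy the path constraints. Its *lead* $u(\omega)$ is the least sum of the $x_j$ over an active path. A strategy is thus a rule with $u\ge0$.

For each $k$ we construct a random game $\Gamma_k$ with $k$ vertices on every leaf-to-root path, which always has an active leaf. With it we construct numbers $a_k,o_k>0$ and a function $Y(\omega)>0$ with $\mathbb EY=1$, such that

$$\text{every rule has expected cost at least }\ k\,a_k\exp\big(\mathbb E[Yu]/k\big), \tag{8}$$

$$\text{the expected cost of an optimal solution is at most }\ k\,o_k. \tag{9}$$

The game $\Gamma_1$ is a single active leaf of weight $1$, with $Y=a_1=o_1=1$.

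*Construction of $\Gamma_{k+1}$.* Take $M$ batches, each consisting of $n$ copies of $\Gamma_k$ with weights divided by $n$. Join the roots of all copies to a new root of weight $1$. Number the vertices copy by copy and batch by batch, with the new root last. Put $\theta=k/(k+1)$, and draw $I\in\{1,\dots,M\}$ with

$$\Pr(I\ge i)=i^{-\theta}.$$

The copies in batches $1,\dots,I$ receive independent outcomes of $\Gamma_k$. The other copies have no active leaves.

Let $p_i=\Pr(I=i)$, $h=\sum_{i\le M}1/i$ and $q_i=1/(ih)$. Let $Y_{i,s}$ be the function $Y$ of copy $s$ in batch $i$, and let $\bar Y_i$ be its average over $s$. For $\Gamma_{k+1}$ we take

$$Y=\frac{q_I}{p_I}\,\bar Y_I,$$

which has mean $1$.

*Proof of (8).* Fix a rule. Let $x$ be its value at the root, and let $u_{i,s}$ be its lead within copy $(i,s)$. Put

$$\bar u_i=\frac1n\sum_s\mathbb E[Y_{i,s}u_{i,s}\mid I\ge i].$$

The values in batch $i$ depend only on the outcomes of batches $1,\dots,i$. These have the same law given $I\ge i$ as given $I=i$. Since $u\le x+u_{I,s}$ for every $s$, it follows that

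$$\mathbb E[Yu]\le\mathbb E[Yx]+\sum_iq_i\bar u_i. \tag{10}$$

Given $I\ge i$ and the outcomes of all earlier copies, the rule acts on copy $(i,s)$ as a rule for $\Gamma_k$. By (8) and Jensen's inequality, batch $i$ has expected cost at least $i^{-\theta}k\,a_ke^{\bar u_i/k}$.

For the root, Jensen's inequality under the density $Y$ gives

$$\mathbb Ee^x=\mathbb E[Ye^{x-\ln Y}]\ge\exp\Big(\mathbb E[Yx]+\sum_iq_i\ln\frac{p_i}{q_i}-\delta_n\Big),$$

where $\delta_n=\mathbb E[\bar Y_1\ln\bar Y_1]$. We have $0\le\delta_n\le\operatorname{Var}\bar Y_1$, so $\delta_n\to0$ as $n\to\infty$.

Apply the weighted inequality of arithmetic and geometric means, with weight $1/(k+1)$ for the root and $kq_i/(k+1)$ for batch $i$. Together with (10), this gives (8) for $\Gamma_{k+1}$, where

$$(k+1)\ln a_{k+1}=k\ln a_k+\sum_iq_i\Big[k\ln\frac{i^{-\theta}}{q_i}+\ln\frac{p_i}{q_i}\Big]-\delta_n.$$

Since $k(1-\theta)=\theta$, the bracket equals $(k+1)\ln h+\ln(i^{1+\theta}p_i)$. Also $p_i\ge\theta(i+1)^{-1-\theta}$, so $i^{1+\theta}p_i\ge\theta e^{-2/i}$. As $\sum_i2q_i/i\le4/h$,

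$$(k+1)\ln a_{k+1}\ge k\ln a_k+(k+1)\ln h+\ln\theta-\frac4h-\delta_n. \tag{11}$$

*Proof of (9).* Take optimal solutions for the active copies, and let $A$ be their total cost. Then $\mathbb E[A\mid I]\le I\,k\,o_k$. Give the root the value $x=\theta\ln(A/k)$, and subtract $x/k$ from every other value. The result is a solution of cost

$$e^x+Ae^{-x/k}=(k+1)(A/k)^\theta.$$

By concavity, its expectation is at most $(k+1)\,o_k^\theta\,\mathbb EI^\theta$. We have $p_i\le\theta i^{-1-\theta}$ for $i<M$ and $p_M=M^{-\theta}$, so $\mathbb EI^\theta\le\theta h+1$. Thus (9) holds with

$$(k+1)\ln o_{k+1}=k\ln o_k+(k+1)\ln(\theta h+1). \tag{12}$$

*The ratio.* Subtract (12) from (11). For any $\varepsilon>0$, taking $M$ and $n$ large enough gives

$$(k+1)\ln\frac{a_{k+1}}{o_{k+1}}\ge k\ln\frac{a_k}{o_k}+k\ln\frac{k+1}k-\varepsilon.$$

Since $\prod_{k=1}^{L-1}(1+1/k)^k=L^L/L!$, we obtain $a_L/o_L\ge e^{-\varepsilon}L/(L!)^{1/L}$. This exceeds $\rho$ for small $\varepsilon$. A strategy has $u\ge0$, so (8) and (9) finish the proof. ∎

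**Theorem 2.** For every $L\ge1$ and $0<\rho<L/(L!)^{1/L}$, there is an aggregation tree with a common deadline and $L$ transmissions on each leaf-to-root path, on which every randomized online algorithm has competitive ratio greater than $\rho$. Hence the optimal competitive ratio over the class of networks is exactly $e$.

*Proof.* Apply Lemma 4 to the game of Lemma 5, keeping only the outcomes of positive probability. Let $O$ be the expected cost of an optimal solution. Suppose that a $\rho$-competitive randomized algorithm exists for arbitrarily large $\Lambda$.

By Lemma 4(a) and averaging, some choice of its random bits gives a deterministic algorithm whose expected energy over $\omega$ is at most $\rho O+o(1)$. The outcome probabilities do not depend on $\Lambda$, so its energy on every outcome stays bounded. Lemma 4(b) then gives a strategy of expected cost at most $\rho O$, contradicting Lemma 5.

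Finally, $L/(L!)^{1/L}\to e$, and Theorem 1 is the matching upper bound. ∎

### E. Systems That Are Not Forward

**Theorem 3.** Suppose that a convex system is not forward. Then for every $\rho$ there are $B_j,N_j>0$ for which every immediate algorithm, deterministic or randomized, has competitive ratio greater than $\rho$.

*Proof.* Let $r,\tau,S,t$ violate (3), and let $p\in K(r)$ be strictly positive. For small $\eta>0$ put

$$x=(1-\eta)t+\eta p,\qquad y=(1-\eta)t_S+\eta p.$$

Then $x\in K(r\wedge\tau)$ and $y\in K(r)$. Also $x\notin K(r)$, because $K(r)$ is closed. We have $0<y\le x$, with $y_j=x_j$ on $S$.

Choose $\lambda\in(0,1)$ with $\lambda^3x\notin K(r)$. By (C3), there is $\tau'>\tau$ such that $\lambda x\in K(r')$, where $r'=r\wedge\tau'$. The inputs $r$ and $r'$ are indistinguishable during $[0,\tau]$.

Define $B_j$ and $N_j$ by

$$B_j\Big(\frac1{\lambda^2y_j}-\frac1{\lambda x_j}\Big)=M,\qquad f_j(\lambda x_j)=1,$$

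and let $M\to\infty$. For fixed $a,b>0$ we have $f_j(a)/f_j(b)\sim(a/b)e^{B_j(1/a-1/b)}$. The feasible vectors $\lambda x$ and $\lambda^2y$ therefore show that $E_{\mathsf{OPT}}(r')\le P$ and $E_{\mathsf{OPT}}(r)=O(e^M)$.

On input $r$, the algorithm must give some $j$ a time smaller than $\lambda^3x_j$. There are two cases.

- If $j\notin S$, this choice is made by time $\tau$, and so it is also made on input $r'$. It costs at least $f_j(\lambda^3x_j)=e^{\Omega(M)}$.
- If $j\in S$, it costs at least $f_j(\lambda^3y_j)=e^{M+\Omega(M)}$ on input $r$.

One of the two cases has probability at least $1/2$. The competitive ratio is thus $e^{\Omega(M)}$. ∎

*Discussion:* Theorems 1 and 3 leave no middle ground for immediate algorithms. In a given convex system, their best ratio for worst case sizes and gains is at most $e$ or is infinite. Theorem 2 shows that, over all networks, randomization and changes of rate do not improve on $e$. Its instances are large, use very high rates, and have widely different sizes and gains. We do not claim that $e$ is optimal for a single link or for a particular network.

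## IV. Grid + Energy Harvesting

Each transmission now belongs to a node. Node $v$ holds a known amount $b_v\ge0$ of harvested energy at time $0$, as it would if energy collected in one frame were spent in the next. Nodes cannot share this energy, and they draw any shortfall from the grid. Let $H=\sum_vb_v$. The offline grid energy is

$$G_{\mathsf{OPT}}(r)=\min_{d\in K(r)}\sum_v\Big(\sum_{j\in v}f_j(d_j)-b_v\Big)^+.$$

We give the online nodes harvesters that are $\gamma\ge1$ times as large. If node $v$ spends $E_v$ in total, the online grid energy is $G_{\mathsf{ALG}}=\sum_v(E_v-\gamma b_v)^+$.

### A. Online Algorithm $\text{EH-}\mathsf{RENT}$

We make a node's energy more expensive as its battery is used up. The weights are exponential, as in online load balancing [19]. Put

$$\varphi_v(E)=\min\Big\{1,\ \exp\Big(\frac{E/b_v-\gamma}{e}\Big)\Big\},$$

with $\varphi_v\equiv1$ if $b_v=0$. Let $E_v^k=\sum_{j\in v}f_j(t_j^k)$ and $E_v^0=0$. The algorithm $\text{EH-}\mathsf{RENT}$ is Algorithm 1 with weights that satisfy

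$$w_j^k=\varphi_v(E_v^k)\qquad\text{for all }j\in v. \tag{13}$$

The right side of (13) depends on the weights, so we check that a solution exists. Let the node weights range over $[e^{-\gamma/e},1]$. The minimizer in step 1 is unique and stays in a compact set of strictly positive vectors. It is therefore continuous in the weights. So (13) asks for a fixed point of a continuous map from a cube to itself, and Brouwer's theorem provides one. Any fixed point will do. We make no claim about the time needed to compute it.

**Theorem 4.** In every forward convex system, with known harvested energy available at time $0$, and for every $r$,

$$G_{\text{EH-}\mathsf{RENT}}\le e\,G_{\mathsf{OPT}}+e^{1-\gamma/e}H.$$

*Proof.* The schedule is feasible by Lemma 3(ii). Let $d$ attain $G_{\mathsf{OPT}}$, and put $O_v=\sum_{j\in v}f_j(d_j)$ and $E_v=E_v^n$. Let $\Psi_j^k=f_j(t_j^k)+g_j^k$ and $\Psi_j^0=0$.

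By Lemma 3(i), $E_v^k$ is nondecreasing in $k$. Hence $w_j^k\le\varphi_v(E_v)$ for $j\in v$, and

$$\begin{aligned}
\sum_v\int_0^{E_v}\varphi_v&\le\sum_v\sum_k\varphi_v(E_v^k)(E_v^k-E_v^{k-1})\\
&\overset{(a)}{\le}\sum_j\sum_kw_j^k(\Psi_j^k-\Psi_j^{k-1})\\
&\overset{(b)}{\le}e\sum_v\varphi_v(E_v)\,O_v\\
&\overset{(c)}{\le}e\,G_{\mathsf{OPT}}+e\sum_v\varphi_v(E_v)\,b_v.
\end{aligned}$$

Here (a) follows from Lemma 3(iii), and (b) from Lemma 2(ii). Step (c) uses $O_v\le(O_v-b_v)^++b_v$ and $\varphi_v\le1$.

Direct integration gives, for every $E\ge0$,

$$\int_0^E\varphi_v-e\,b_v\varphi_v(E)=(E-\gamma b_v)^+-e^{1-\gamma/e}b_v.$$

Taking $E=E_v$ and summing over $v$ proves the theorem. ∎

**Remark 4.** Assumption 1 of [8] bounds the expected harvest by $(1-1/m)E_{\mathsf{OPT}}$ for some $m>1$. In the present model, the analogous condition $H\le(1-1/m)E_{\mathsf{OPT}}$ gives $G_{\mathsf{OPT}}\ge E_{\mathsf{OPT}}-H\ge H/(m-1)$. The ratio of grid energies is then at most $e\,(1+(m-1)e^{-\gamma/e})$. This is below $em$ with equal harvesters, and below $2e$ once $\gamma\ge e\ln m$.

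### B. Lower Bound on the Grid Energy

We combine Lemma 4 with the halving adversary of online load balancing [20]. In the construction, a node may use several non-interfering links at once.

**Theorem 5.** For every $\gamma\ge1$ there is a network with a common deadline and $H>0$ that has the following property. For every randomized online algorithm, some arrival vector gives

$$G_{\mathsf{OPT}}=0\qquad\text{and}\qquad\mathbb E[G_{\mathsf{ALG}}]\ge16^{-\gamma-1}H.$$

*Proof.* Let $\nu=\lceil4\gamma\rceil$. The nodes are the binary strings of length $\nu$, each with $b_v=4$. Thus $H\le8\cdot16^\gamma$.

For each string $s$ of length at most $\nu$, form a chain containing one vertex of weight $1$ for each node with prefix $s$. Number the vertices chain by chain, in order of increasing length of $s$. Draw a node $v^*$ uniformly, and let the active chains be those of the prefixes of $v^*$. Apply Lemma 4 to this game.

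*Offline.* Consider the active chain whose string has length $k$. If the longest common prefix of $v$ and $v^*$ has length $k+i$, give the vertex of $v$ the value $(1-i)\ln2$. The mean of $i$ over the chain is $\sum_{a=1}^{\nu-k}2^{-a}<1$, so these values form a solution. Each node pays a partial sum of $\sum_{i\ge0}2^{1-i}$, which is less than $4$. By Lemma 4(a), $G_{\mathsf{OPT}}=0$ for every $v^*$ when $\Lambda$ is large.

*Online.* In any strategy, the values on an active chain $s$ are determined by $s$, and their sum is nonnegative. Given $s$, the node $v^*$ is uniform among the nodes of that chain. By Jensen's inequality, its vertex on the chain has expected cost at least $1$. Hence $v^*$ has expected total cost at least $\nu+1\ge4\gamma+1$.

Suppose that, for arbitrarily large $\Lambda$, some algorithm had expected grid energy at most $1/2$ for every $v^*$. Some choice of its random bits would then have grid energy at most $1/2$ on average over $v^*$, and so would have bounded energies. By Lemma 4(b), along a subsequence, node $v^*$ would spend at least $4\gamma+1-o(1)$ on average. It holds only $4\gamma$, which is a contradiction.

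So for large $\Lambda$, every algorithm has $\mathbb E[G_{\mathsf{ALG}}]>1/2\ge16^{-\gamma-1}H$ for some $v^*$. ∎

*Discussion:* No fixed enlargement of the harvesters gives a purely multiplicative guarantee on all networks. The scheduler cannot know in advance whose battery will matter. Enlargement is nevertheless very effective, since the unavoidable additive loss is a fraction $e^{-\Theta(\gamma)}$ of the harvest as $\gamma$ grows. These results concern energy stored at time $0$. They do not cover energy that arrives while the packets are being sent.

## V. Conclusions

We studied deadline scheduling when the packets are known but their arrival times are not. Over Gaussian networks with prescribed routes and transmission order, the worst case price of this uncertainty is exactly a factor $e$ in energy. The upper bound holds in every forward convex system. For immediate algorithms, no other convex system admits a bound independent of the sizes and gains. With harvested energy stored at the start, the factor $e$ carries over to grid energy, up to an additive term that decays exponentially in the size of the harvesters. It remains open to find the exact exponent of this decay, and to treat networks in which energy arrives during transmission.

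## References

[1] E. Uysal-Biyikoglu, B. Prabhakar and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Networking*, 2002.

[2] A. El Gamal, C. Nair, B. Prabhakar, E. Uysal-Biyikoglu and S. Zahedi, "Energy-efficient scheduling of packet transmissions over wireless networks," *IEEE INFOCOM*, 2002.

[3] Y. Yu, B. Krishnamachari and V. K. Prasanna, "Energy-latency tradeoffs for data gathering in wireless sensor networks," *IEEE INFOCOM*, 2004.

[4] W. Chen, M. J. Neely and U. Mitra, "Delay-constrained energy-efficient scheduling over a multihop link," *IEEE ISIT*, 2007.

[5] G. Aupy, A. Benoit, F. Dufossé and Y. Robert, "Reclaiming the energy of a schedule: models and algorithms," arXiv:1204.0939.

[6] F. Yao, A. Demers and S. Shenker, "A scheduling model for reduced CPU energy," *FOCS*, 1995.

[7] N. Bansal, H.-L. Chan, K. Pruhs and D. Katz, "Improved bounds for speed scaling in devices obeying the cube-root rule," *ICALP*, 2009.

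[8] A. Deshmukh and R. Vaze, "Online energy efficient packet scheduling for a common deadline with and without energy harvesting," arXiv:1602.01560.

[9] É. Bamas, A. Maggiori, L. Rohwedder and O. Svensson, "Learning augmented energy minimization via speed scaling," arXiv:2010.11629.

[10] Y. Khanna, "Stochastic network speed scaling with competitive ratios independent of the network," arXiv:2610.03848.

[11] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. and Math. Phys.*, 1967.

[12] N. Buchbinder, A. Gupta, M. Molinaro and J. Naor, "$k$-servers with a smile: online algorithms via projections," arXiv:1810.07508.

[13] Y. Azar, I. R. Cohen and D. Panigrahi, "Online covering with convex objectives and applications," arXiv:1412.3507.

[14] N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan and J. Naor, "Online packing and covering framework with convex objectives," arXiv:1412.8347.

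[15] T-H. H. Chan, Z. Huang and N. Kang, "Online convex covering and packing problems," arXiv:1502.01802.

[16] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, 1974.

[17] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[18] A. Meyerson, "The parking permit problem," *FOCS*, 2005.

[19] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[20] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.
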